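\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\trunc}[1]{{\lfloor #1\rfloor}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\pagestyle{plain}

\begin{center}
\Large
WEIGHTED DICKEY-FULLER PROCESSES WITH\\
NON-SMOOTH KERNELS AND SHORT BANDWIDTHS
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

\begin{quote}\small
{\sc Abstract.}
Steland's functional central limit theorem for the kernel-weighted Dickey-Fuller process assumes a twice differentiable kernel, errors with four moments, and a bandwidth $h$ proportional to the horizon $T$. We show that it holds for a right-continuous kernel if and only if the kernel is locally of bounded variation, and that an invariance principle and a law of large numbers then suffice. We next treat bandwidths $h=o(T)$. Here no rescaling of the process has a non-zero weak limit, but the control chart has a limit law which depends neither on the kernel nor on the long-run variance. For i.i.d.\ errors and $h=T^\gamma$ we find the necessary and sufficient tail condition for this law. We also obtain the second-order term of the minimum of the process, whose limit distribution function is $I_0(e^{-x/2})^{-2}$. Short bandwidths make the chart consistent against a change to stationarity. At small levels, bandwidths proportional to $T$ do not.
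\end{quote}

\section*{Introduction}

A series which has behaved like a random walk may start to revert to its mean, and one would like to notice this while the data arrive. For a fixed sample the standard tool is the test of Dickey and Fuller (1979), extended to dependent errors by Phillips (1987). Recursive and rolling versions, with windows covering a positive fraction of the sample, were studied by Banerjee et al.\ (1992) and Phillips et al.\ (2015). For a recent application of such statistics to cointegration see Kvist and Vera-Vald\'es (2026).

Steland (2007a) built a control chart from the Dickey-Fuller (DF) statistic by discounting old terms of its numerator with a kernel $K$ and a bandwidth $h$. His main result, Theorem~2.1 of that paper, is a functional central limit theorem for the resulting process up to a horizon $T$. It assumes that $K$ is twice continuously differentiable, that the errors are stationary with four moments, that the errors and their squares obey invariance principles, and that $T/h$ has a finite limit. The limit process contains a nuisance parameter, which has to be estimated. Bootstrap control limits are considered in Steland (2006), and charts of KPSS type in Steland (2007b, 2008). We know of no limit theory for the weighted DF process when $T/h\to\infty$, although a memory which is short compared with the monitoring period is the usual choice for a control chart.

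In this article we first determine the kernels for which the theorem is true. Locally bounded variation is sufficient, with no stationarity or moment assumption on the errors. This part refines Steland's summation by parts. It is also necessary, even if the errors are stationary and standard normal with independent squares. Our counterexample adds a sparse coboundary to a martingale, a device known from Durieu and Voln\'y (2008) and Giraudo and Voln\'y (2014).

Most of the paper concerns $h=o(T)$. The process then behaves like a slowly moving Brownian functional multiplied by an independent, rapidly oscillating Gaussian process. To first order the chart sees only the modulus of the slow factor, and the nuisance parameter disappears. This is related to L\'evy's modulus of continuity and to the theory of increments in Cs\"org\H{o} and R\'ev\'esz (1981). The exact tail condition we find for it is an analogue of the moment condition of Lai (1974) for delayed sums.

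To second order the limit is a mixture of Gumbel laws, which we compute in closed form. The passage from a strong approximation to Gaussian extremes follows Bickel and Rosenblatt (1973). For Gaussian extremes with a deterministic variance or boundary see Berman (1985), H\"usler (1990) and Hashorva et al.\ (2019). H\"usler et al.\ (2011) allow a random standard deviation of power form. In our problem the standard deviation is as rough as a Brownian path, and it is generated by the same noise as the oscillation. Near its maximum it looks like a Bessel process, as in Asmussen et al.\ (1995). This leads to an exponential functional whose law is known, cf.\ Donati-Martin and Yor (1997).

Section~\ref{SecModel} contains the assumptions and a basic approximation. The results under the random walk hypothesis are proved in Section~\ref{SecNull}. Local-to-unity and change-point alternatives are treated in Section~\ref{SecAlt}.

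\section{Model, assumptions, and the weighted Dickey-Fuller chart}
\label{SecModel}

\subsection{The time series}

Let $Y_0=0$ and $Y_t=\rho Y_{t-1}+\epsilon_t$ for $t\ge1$. The null hypothesis is $\rho=1$. Fix $\kappa\in(0,1)$. We write $\|\cdot\|$ and $\|\cdot\|_\kappa$ for the supremum norms on $[0,1]$ and $[\kappa,1]$, and $\omega(x,\delta)$ for the modulus of continuity. Put
$$
U_T(s)=T^{-1/2}\sum_{t\le Ts}\epsilon_t,\qquad
Q_T(s)=T^{-1}\sum_{t\le Ts}\epsilon_t^2 .
$$
For a bounded positive sequence $\delta_T$ we use the following condition, in which $\eta,\sigma>0$ are constants.
\begin{itemize}
\item[$\A(\delta_T)$] For each $T$ the errors can be defined together with a standard Brownian motion $B=B_T$ so that
$$
\|U_T-\eta B\|+\sup_{s\le1}|Q_T(s)-\sigma^2s|=o_P(\delta_T).
$$
\end{itemize}
The nuisance parameter is $\vartheta=\eta/\sigma$. By Skorokhod's representation and the monotonicity of $Q_T$, condition $\A(1)$ says just that $U_T\Rightarrow\eta B$ and $Q_T(1)\to\sigma^2$ in probability. It is therefore weaker than the assumption of Steland (2007a), which is the following.
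\begin{itemize}
\item[(E1)] The errors are strictly stationary and centred, with finite fourth moment. The autocovariances of $\{\epsilon_t^2\}$ are summable. Both $\{\epsilon_t\}$ and $\{\epsilon_t^2-E\epsilon_t^2\}$ obey Donsker's invariance principle with a positive variance.
\end{itemize}

\subsection{The process and the control chart}

Let $K:[0,\infty)\to\R$ be right-continuous, let $h=h_T>0$, and put $\zeta_T=T/h$. With $\Delta Y_t=Y_t-Y_{t-1}$ and $0/0=0$, the weighted DF process is
$$
D_T(s)=\frac{nN_n}{\sum_{t=1}^nY_{t-1}^2},\qquad
N_n=\sum_{t=1}^nY_{t-1}\Delta Y_t\,K\Big(\frac{n-t}{h}\Big),\qquad n=\trunc{Ts}.
$$
The chart with control limit $c$ signals at time
$$
S_T(c)=\inf\{\trunc{\kappa T}\le n\le T: D_T(n/T)<c\}.
$$
It gives a signal if and only if $M_T>-c$, where $M_T=-\inf_{s\in[\kappa,1]}D_T(s)$.

We use three conditions on the kernel, with $\|K\|_2^2=\int_0^\infty K^2$.
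\begin{itemize}
\item[(V1)] $K$ has finite variation on every compact interval.
\item[(V2)] $K$ has finite variation on $[0,\infty)$, and $0<\|K\|_2<\infty$.
\item[(V3)] $K(0)\ne0$ and $\int_0^\infty u|K(u)|\,du<\infty$.
\end{itemize}
Steland's kernels satisfy (V1) and (V2), and also (V3) if $K(0)>0$. The moving window $\one_{[0,1)}$ and the Bartlett and Epanechnikov kernels, which his theorem excludes, satisfy all three.

\subsection{An approximation valid for all bandwidths}

Under (V1) let $dK$ be the signed measure with $dK([0,u])=K(u)$. It has an atom $K(0)$ at the origin. For $x\in D[0,1]$ with $x(0)=0$, extended by zero to the left, define
$$
\calK_\zeta x(s)=\int_{[0,\infty)}x(s-u/\zeta)\,dK(u).
$$
If $x$ is a step function or a continuous semimartingale, Fubini's theorem shows that this equals $\int_0^sK(\zeta(s-r))\,dx(r)$. With $v=|dK|([0,\zeta])$ we have
\begin{equation}\label{Op}
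\|\calK_\zeta x\|\le v\|x\|,\qquad \omega(\calK_\zeta x,\delta)\le v\,\omega(x,\delta).
\end{equation}
Put
\begin{equation}\label{DefD}
X(s)=\frac{B(s)^2-\vartheta^{-2}s}{2},\qquad
g(s)=\frac{s}{\int_0^sB(r)^2\,dr},\qquad
\calD_{\vartheta,\zeta}(s)=g(s)\,\calK_\zeta X(s).
\end{equation}
The process $\calD_{\vartheta,\zeta}$ is continuous on $[\kappa,1]$. For smooth $K$,
$$
2\calK_\zeta X(s)=K(0)B(s)^2+\zeta\int_0^sB(r)^2K'(\zeta(s-r))\,dr-\vartheta^{-2}\int_0^sK(\zeta(s-r))\,dr,
$$
so that $\calD_{\vartheta,\zeta}$ is Steland's limit process.

\begin{lemma}\label{LemApprox}
Let $\rho=1$, assume (V1) and $\A(\delta_T)$, and let $|dK|([0,\zeta_T])$ be bounded. Then $\|D_T-\calD_{\vartheta,\zeta_T}\|_\kappa=o_P(\delta_T)$.
\end{lemma}

\begin{proof}
The step function $X_T=(U_T^2-Q_T)/2$ jumps by $Y_{t-1}\Delta Y_t/T$ at $t/T$. Hence, with $s_T=\trunc{Ts}/T$,
\begin{equation}\label{Exact}
D_T(s)=\frac{s_T\,\calK_{\zeta_T}X_T(s_T)}{\int_0^{s_T}U_T(r)^2\,dr}.
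\end{equation}
Since $U_T$ is constant between grid points, $\omega(B,1/T)\le4\|U_T/\eta-B\|=o_P(\delta_T)$. In particular $T^{-1/2}=o(\delta_T)$ and $\omega(X,1/T)=o_P(\delta_T)$. Moreover $\|X_T-\eta^2X\|=o_P(\delta_T)$. By (\ref{Op}), the numerator and denominator of (\ref{Exact}) are uniformly within $o_P(\delta_T)$ of $\eta^2s\,\calK_{\zeta_T}X(s)$ and $\eta^2\int_0^sB^2$. The former is $O_P(1)$, and the latter is at least $\eta^2\int_0^\kappa B^2>0$.
\end{proof}

\section{Limit theorems for random walks}
\label{SecNull}

Throughout this section $\rho=1$. The letter $C$ denotes constants whose value may change from line to line, and $\varphi$ is the standard normal density.

\subsection{Bandwidths proportional to the horizon}

The first result contains Theorem~2.1 of Steland (2007a) and shows how far it can be extended.

\begin{theorem}\label{ThBV}
For a right-continuous kernel $K$ the following are equivalent.
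\begin{itemize}
\item[(i)] $K$ satisfies (V1).
\item[(ii)] $D_T$ converges weakly in $D[\kappa,1]$ whenever $\zeta_T\to\zeta\in(0,\infty)$ and the errors satisfy $\A(1)$.
\item[(iii)] $\|D_T\|_\kappa=O_P(1)$ whenever $h=T/\zeta$ with $\zeta\in[1,\infty)$ and the errors satisfy (E1).
\end{itemize}
If they hold, the limit in (ii) is $\calD_{\vartheta,\zeta}$. If they fail, then (iii) fails for an error sequence with standard normal marginals and i.i.d.\ squares.
\end{theorem}

\begin{remark}
Necessity refers to the whole class (E1). A particular error sequence may tolerate rougher kernels.
\end{remark}

\begin{proof}
Assume (i). If $\zeta_T\le\zeta+1$, then
$$
\|\calK_{\zeta_T}X-\calK_\zeta X\|\le|dK|([0,\zeta+1])\;\omega\big(X,(\zeta+1)|\zeta_T^{-1}-\zeta^{-1}|\big)=o_P(1).
$$
Thus Lemma~\ref{LemApprox} gives (ii) and identifies the limit. Clearly (ii) implies (iii).

Suppose now that $K$ has infinite variation on $[0,x^*]$. Fix $\zeta>\max(1,x^*)$ and numbers $\beta,\beta'$ with $\max(\kappa,x^*/\zeta)<\beta<\beta'<1$. Let $h=T/\zeta$ and $w_j=K(j/h)$.

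\emph{Step 1: a pattern matched to the kernel.}
Fix $k\ge1$. We claim that for all large $T$ there are numbers $d_j$, vanishing outside a block of at most $4^{-k}T$ consecutive integers in $[0,\beta T]$, with
\begin{equation}\label{Pattern}
|d_j|\le4^{-k},\quad \sum_jd_j=0,\quad
\max_n\Big|\sum_{j\le n}d_j\Big|\le4^{-k}\sqrt T,\quad
\sum_jw_jd_j\ge k\sqrt T.
\end{equation}
Indeed, $K$ has infinite variation on some subinterval of $[0,x^*]$ of length at most $4^{-k}\zeta/2$. Choose $x_0<\dots<x_m$ in it with $\sum_i|K(x_i)-K(x_{i-1})|>k4^k$, and let $s_i$ be the sign of $K(x_i)-K(x_{i-1})$. Let $\calJ_i$ consist of the first $\ell=\trunc{T^{3/4}}$ integers not less than $x_ih$. Put
$$
d_j=4^{-k}\sqrt T\,\ell^{-1}\sum_{i=1}^ms_i\big(\one_{\calJ_i}(j)-\one_{\calJ_{i-1}}(j)\big).
$$
For large $T$ the $\calJ_i$ are disjoint, and the support condition and the first two relations in (\ref{Pattern}) hold. The third holds because $\ell^{-1}\#\{j\in\calJ_i:j\le n\}$ lies in $[0,1]$ and is non-increasing in $i$. The fourth holds because the average of $w_j$ over $\calJ_i$ tends to $K(x_i)$, by right-continuity.

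\emph{Step 2: the errors.}
Choose horizons $T_k$ with $T_{k+1}>2T_k$ and patterns $d^{(k)}$ as in Step~1. Choose primes $p_k\in(3T_k,6T_k)$; they are distinct. Let $\Theta=(\Theta_k)$ be independent variables, with $\Theta_k$ uniform on $\{0,\dots,p_k-1\}$, and put
$$
b_t^{(k)}=d^{(k)}_{(\Theta_k-t)\bmod p_k},\qquad b_t=\sum_{k\ge1}b_t^{(k)}.
$$
Then $\{b_t\}$ is stationary, $|b_t|\le1/3$ and $Eb_t=0$. Given $\Theta$, let the $\epsilon_t$ be independent with densities $(1+b_t\operatorname{sign}y)\varphi(y)$. This sequence is strictly stationary with standard normal marginals, and the $|\epsilon_t|$ are i.i.d. To verify (E1) it remains to prove the invariance principle for $\{\epsilon_t\}$.

Given $\Theta$, the variable $\epsilon_t$ has mean $m_t=\sqrt{2/\pi}\,b_t$ and variance $1-m_t^2\ge8/9$. By the Chinese remainder theorem and the uniform convergence of the series for $b_t$, we have $n^{-1}\sum_{t\le n}m_t^2\to Em_1^2$ for every $\Theta$. The functional Lindeberg theorem, applied conditionally, gives the invariance principle for $z_t=\epsilon_t-m_t$ with $\eta^2=1-Em_1^2$.

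For the means let $A_{k,n}=n^{-1/2}\max_{t\le n}|\sum_{i\le t}b_i^{(k)}|$. By Step~1,
$$
A_{k,n}\le2\cdot4^{-k}\sqrt{T_k/n},\qquad P(A_{k,n}\ne0)\le(n+4^{-k}T_k)/p_k .
$$
Use the first bound if $n>4^{-k}T_k$ and the second otherwise. This gives $E\min(1,A_{k,n})\le2^{1-k}$ for all $n$. Also $A_{k,n}\to0$ for fixed $k$. By dominated convergence $\sum_kA_{k,n}\to0$ in probability, and (E1) follows.

\emph{Step 3: loss of tightness.}
Let $T=T_k$ with $k$ large, and $\beta'T\le n\le T$. Substituting $\epsilon_t=m_t+z_t$ in $N_n=\sum_{i<t\le n}w_{n-t}\epsilon_i\epsilon_t$ gives
$$
N_n=c_0+\sum_{i=1}^nz_i\Big(c_i+w_{n-i}\sum_{j<i}z_j\Big),\qquad
c_i=w_{n-i}\sum_{j<i}m_j+\sum_{i<t\le n}w_{n-t}m_t\quad(i\ge1),
$$
where $c_0$ is a function of $\Theta$. Let $\nu_n^2=E(N_n^2\mid\Theta)$. By orthogonality,
$$
\nu_n^2\ge c_0^2+\frac12\sum_{i=1}^n\big(c_i^2+(i-1)w_{n-i}^2\big).
$$
Martingale differences satisfy $\|\sum_i\xi_i\|_{L^4}^2\le C\sum_i\|\xi_i\|_{L^4}^2$, by the inequalities of Burkholder and Minkowski. The conditional fourth moments of the $z_i$ are bounded, so two applications give $E(N_n^4\mid\Theta)\le C\nu_n^4$. The Paley-Zygmund inequality yields an absolute constant $\pi_0>0$ with
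\begin{equation}\label{PZ}
P(|N_n|\ge\nu_n/2\mid\Theta)\ge\pi_0.
\end{equation}

Fix all $\Theta_l$ with $l\ne k$. If $\Theta_k\ge2T$, then $b_t^{(k)}=0$ for $1\le t\le T$. All these values of $\Theta_k$ give the same $c_i$ and $\nu_n$, which we call $c_i^0$ and $\nu_n^0$. If instead $\Theta_k=n$, then $b_t^{(k)}=d^{(k)}_{n-t}$ for $1\le t\le n$, and this vanishes for $t<(\beta'-\beta)T$. In that case
$$
c_i-c_i^0=\sqrt{2/\pi}\sum_jw_jd_j^{(k)}\ge\sqrt{2/\pi}\;k\sqrt T,\qquad1\le i<(\beta'-\beta)T.
$$
By the triangle inequality $\max(\nu_n,\nu_n^0)\ge c'kT$, where $c'>0$ depends only on $\beta'-\beta$.

If $\nu_n^0\ge c'kT$ for some $n\in[\beta'T,T]$, then $\max_n\nu_n\ge c'kT$ whenever $\Theta_k\ge2T$. If not, the same inequality holds whenever $\Theta_k\in[\beta'T,T]$. Each of these two events has probability at least $(1-\beta')/6$. By (\ref{PZ}),
$$
P\Big(\max_{\beta'T\le n\le T}|N_n|\ge c'kT/2\Big)\ge\pi_0(1-\beta')/6,\qquad T=T_k .
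$$
Since $\sum_{t\le T}Y_{t-1}^2=O_P(T^2)$, the variables $\|D_{T_k}\|_\kappa$ are not tight.
\end{proof}

\subsection{Short bandwidths}

For the rest of this section $\zeta_T\to\infty$. Define
$$
\lambda_T=\log\zeta_T,\qquad
a_T=\|K\|_2\sqrt{\frac{2\lambda_T}{\zeta_T}},\qquad
V(s)=g(s)B(s)=\frac{sB(s)}{\int_0^sB(r)^2\,dr},\qquad V^*=\|V\|_\kappa .
$$
We shall need $\A(a_T)$, and in Section~\ref{SecSecond} the slightly stronger condition $\A(a_T/\lambda_T)$.

\begin{example}
Suppose that (E1) holds and that the partial sums of the errors obey an almost sure invariance principle with remainder $o(T^{1/p})$. Then both conditions hold if $T^{2/p}\log T\le h=o(T)$. Such invariance principles are available for i.i.d.\ errors with $p$ moments and for many nonlinear time series, see Berkes et al.\ (2014).
\end{example}

\begin{theorem}\label{ThShort}
Assume (V2), $\zeta_T\to\infty$ and $\A(a_T)$. For every interval $I\subset[\kappa,1]$ of positive length and for both signs,
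$$
a_T^{-1}\sup_{s\in I}\big(\pm D_T(s)\big)=\sup_{s\in I}|V(s)|+o_P(1).
$$
For each fixed $s\in[\kappa,1]$, on the other hand, $D_T(s)=o_P(a_T)$. The same statements hold for $\calD_{\vartheta,\zeta_T}$.
\end{theorem}

\begin{remark}
A rescaling which makes $\|D_T\|_\kappa$ tight thus sends all finite-dimensional distributions to zero. So no deterministic multiple of $D_T$ has a non-zero weak limit in $D[\kappa,1]$.
\end{remark}

In the remaining proofs of this section we normalise $\|K\|_2=1$ and drop the index of $\zeta_T$ and $\lambda_T$. Let $W$ be a two-sided Brownian motion and
$$
G(t)=\int_{-\infty}^tK(t-u)\,dW(u).
$$
This is a stationary Gaussian process with unit variance. Put $L=\lambda^4$ and $K_L=K\one_{[0,L)}$, and let $G_L$ be the process obtained from $K_L$ and the same $W$. Let $e_L=\|K-K_L\|_2$, which tends to zero. Extending $K$ by zero to the left, we have
\begin{equation}\label{Incr}
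E(G(t)-G(0))^2=\int_\R(K(u+t)-K(u))^2\,du=\iint(t-|x-y|)^+\,dK(x)\,dK(y)\le Ct .
\end{equation}
The same bound holds for $G-G_L$, uniformly in $L$. We take continuous versions of these processes. Dudley's entropy bound gives
$$
E\max_{[0,1]}|G-G_L|\le Ce_L+C\int_0^{2e_L}\sqrt{\log(C/y)}\,dy\le C\sqrt{e_L}.
$$
Recall Borell's inequality: the supremum of a centred Gaussian process with variances at most $v^2$ exceeds its mean by $y$ with probability at most $\exp(-y^2/2v^2)$. For a suitable $C$ it yields
\begin{equation}\label{Trunc}
P\Big(\max_{[0,1]}|G-G_L|>\tau_\zeta\Big)\le\zeta^{-2},\qquad
\tau_\zeta=C\big(e_L\sqrt\lambda+\sqrt{e_L}\big)+\frac1\lambda+\frac1{\sqrt\zeta}\int_0^\zeta|K| .
\end{equation}
The last term of $\tau_\zeta$ is at most $1$, so $\tau_\zeta=o(\sqrt\lambda)$. Under (V3) we have $e_L^2=O(1/L)$, and then $\tau_\zeta=O(1/\lambda)$.

For every interval $I\subset[0,1]$ of positive length,
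\begin{equation}\label{GMax}
(2\lambda)^{-1/2}\sup_{s\in I}\big(\pm G(\zeta s)\big)\stackrel{P}{\to}1 .
\end{equation}
The upper bound follows from Borell's inequality on $O(\zeta)$ unit intervals. For the lower bound, (\ref{Trunc}) lets us replace $G$ by $G_L$. The values of $G_L$ at $\zeta^{1-o(1)}$ points of $\zeta I$ spaced $L$ apart are i.i.d.\ normal with variance tending to one, which gives the claim.

The next lemma separates the slow factor from the fast one.

\begin{lemma}\label{LemDec}
Assume (V2). For each large $\zeta$ one can construct, on an extension of the probability space, independent Brownian motions $\widehat B$ and $W$ such that $\|B-\widehat B\|=O_P(\zeta^{-1/5})$ and
$$
\sup_{s\in[\kappa,1]}\big|\sqrt\zeta\,\calD_{\vartheta,\zeta}(s)-\widehat V(s)G(\zeta s)\big|=O_P(\tau_\zeta).
$$
Here $\widehat V$ is the process $V$ computed from $\widehat B$.
\end{lemma}

\begin{proof}
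Let $Z(s)=\int_0^sB\,dB$. Since $X(s)-Z(s)=(1-\vartheta^{-2})s/2$, we have
$$
\sqrt\zeta\,\|\calK_\zeta(X-Z)\|\le C\zeta^{-1/2}\int_0^\zeta|K|\le C\tau_\zeta .
$$
Let $\calK_\zeta^L$ be the operator belonging to $K_L$, and consider
$$
\xi(s)=\calK_\zeta Z(s)-B(s-L/\zeta)\,\calK_\zeta^LB(s),\qquad s\in[\kappa,1].
$$
For fixed $s$ this is an It\^o integral over $r\in[0,s]$ with integrand
$$
(K-K_L)(\zeta(s-r))\,B(r)+K_L(\zeta(s-r))\,\big(B(r)-B(s-L/\zeta)\big).
$$
The integrand is adapted, because its second term vanishes for $r\le s-L/\zeta$. Consider the event that $\|B\|\le y$ and $\omega(B,L/\zeta)\le\zeta^{-1/3}$, whose probability is close to one for large $y$ and $\zeta$. On it the quadratic variation is at most $v^2=(y^2e_L^2+\zeta^{-2/3})/\zeta$. By the exponential martingale inequality, this event occurs together with $|\xi(s)|>3v\sqrt\lambda$ with probability at most $2\zeta^{-9/2}$. We sum this bound over a grid of mesh $\zeta^{-3}$. As $B$ and $Z$ are H\"older continuous of order $1/3$, (\ref{Op}) gives $\omega(\xi,\zeta^{-3})=O_P(\zeta^{-1})$. Hence $\sqrt\zeta\,\|\xi\|_\kappa=O_P(\tau_\zeta)$, and uniformly on $[\kappa,1]$,
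\begin{equation}\label{Frozen}
\sqrt\zeta\,\calD_{\vartheta,\zeta}(s)=g(s)B(s-L/\zeta)\,\sqrt\zeta\,\calK_\zeta^LB(s)+O_P(\tau_\zeta).
\end{equation}

Let $m=\lceil\sqrt\zeta\,\rceil$, let $\Pi$ denote linear interpolation at the points $i/m$, and let $B'$ be an independent copy of $B$. The four processes $\Pi B$, $B-\Pi B$, $\Pi B'$ and $B'-\Pi B'$ are independent. Therefore
$$
\widehat B=\Pi B+(B'-\Pi B'),\qquad\widetilde B=\Pi B'+(B-\Pi B)
$$
are independent Brownian motions. L\'evy's modulus gives $\|B-\widehat B\|=O_P(\sqrt{\lambda/m})=O_P(\zeta^{-1/5})$. It also shows that $B-\widetilde B=\Pi(B-B')$ has maximal slope $O_P(\sqrt{m\lambda})$. Thus
$$
\sqrt\zeta\,\|\calK_\zeta^L(B-\widetilde B)\|=O_P\big(L\sqrt{m\lambda/\zeta}\big)=O_P(\zeta^{-1/5}).
$$
Put $W(t)=\sqrt\zeta\,\widetilde B(t/\zeta)$ on $[0,\zeta]$ and extend $W$ independently to $\R$. If $\kappa\zeta>L$, then $\sqrt\zeta\,\calK_\zeta^L\widetilde B(s)=G_L(\zeta s)$ on $[\kappa,1]$. By (\ref{Trunc}) this is uniformly within $O_P(\tau_\zeta)$ of $G(\zeta s)$, which is $O_P(\sqrt\lambda)$ by (\ref{GMax}). Finally $g(s)B(s-L/\zeta)=\widehat V(s)+O_P(\zeta^{-1/5})$ uniformly. Inserting these estimates in (\ref{Frozen}) proves the lemma.
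\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThShort}]
By Lemmas~\ref{LemApprox} and~\ref{LemDec}, both $D_T(s)/a_T$ and $\calD_{\vartheta,\zeta}(s)/a_T$ equal
$$
\widehat V(s)\,G(\zeta s)/\sqrt{2\lambda}+o_P(1),
$$
uniformly on $[\kappa,1]$. For fixed $s$ this is $o_P(1)$. Now divide $I$ into $l$ equal parts, replace $\widehat V$ on each part by its value at the midpoint, and apply (\ref{GMax}) on each part with both signs. The supremum over $I$, for either sign, then differs from $\sup_I|\widehat V|$ by at most $2\omega(\widehat V,1/l)+o_P(1)$, the modulus being taken on $[\kappa,1]$. The law of $\widehat V$ does not depend on $\zeta$, so we may let $l\to\infty$. Since $\|V-\widehat V\|_\kappa=o_P(1)$, the theorem follows.
\end{proof}

To pass to the stopping time we need some properties of the maximum of $|V|$.

\begin{lemma}\label{LemMax}
Let $x\in(\kappa,1]$. Almost surely $|V|$ attains its maximum over $[\kappa,x]$ at exactly one point, and this point is interior. The maximum has a continuous distribution function. All moments of $V^*$ are finite.
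\end{lemma}

\begin{proof}
The process $g$ is positive, adapted and continuously differentiable on $[\kappa,1]$, and $dV=g\,dB+g'B\,ds$. The law of the iterated logarithm at $\kappa$, and backwards at $x$, shows that neither endpoint is a maximiser.

Continue $B$ beyond time $1$, keep $g$ constant there, and put
\begin{equation}\label{TimeChange}
\phi(s)=\int_\kappa^sg(r)^2\,dr,\qquad V^\circ(t)=V(\phi^{-1}(t)),\quad t\ge0 .
\end{equation}
By the Dambis-Dubins-Schwarz theorem, $V^\circ$ is a Brownian motion started at $V(\kappa)$ plus a drift $\int_0^tb(u)\,du$, where $b$ is adapted and $\int_0^\infty b^2<\infty$ a.s. Switch off the drift when $\int_0^tb^2$ reaches $n$, apply Girsanov's theorem, and let $n\to\infty$. This shows that the law of $V^\circ$ is absolutely continuous with respect to that of a Brownian motion with the same initial law.

For a Brownian motion, the maximum of the modulus over a compact interval in $(0,\infty)$ has no atom, and the maxima over two disjoint such intervals are a.s.\ different. Applying this to all intervals with rational endpoints gives uniqueness of the maximiser and continuity of the distribution function.

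Lastly, $V^*\le\|B\|/\int_0^\kappa B^2$. The denominator has all negative moments, by the Cameron-Martin formula $E\exp(-\frac12y^2\int_0^\kappa B^2)=(\cosh\kappa y)^{-1/2}$.
\end{proof}

\begin{corollary}\label{CorChart}
Under the assumptions of Theorem~\ref{ThShort}, for all $c>0$ and $x\in(\kappa,1]$,
\begin{equation}\label{Stop}
P\big(S_T(-ca_T)\le Tx\big)\to P\Big(\max_{s\in[\kappa,x]}|V(s)|>c\Big).
\end{equation}
Let $\alpha\in(0,1)$. Whatever the value of $\vartheta$, the false alarm probability tends to $\alpha$ for each of the following control limits: $-a_T$ times the $(1-\alpha)$-quantile of $V^*$, and the $\alpha$-quantile of $\min_{[\kappa,1]}\calD_{1,\zeta_T}$.
\end{corollary}

\begin{proof}
The event on the left of (\ref{Stop}) is $\{\sup_{[\kappa,x]}(-D_T)>ca_T\}$, so Theorem~\ref{ThShort} and Lemma~\ref{LemMax} apply. They also show that the distribution functions of $\inf D_T/a_T$ and of $\min\calD_{1,\zeta_T}/a_T$ converge to that of $-V^*$. As the limit is continuous, the convergence is uniform. This gives the last assertion.
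\end{proof}

Thus a chart with a short bandwidth needs no estimate of the long-run variance to be asymptotically valid.

\subsection{The exact tail condition for independent errors}

Condition $\A(a_T)$ becomes stronger as the bandwidth shrinks. For independent errors and polynomial bandwidths it cannot be weakened.

\begin{theorem}\label{ThTail}
Assume (V2) and $K(0)\ne0$, and let $h=T^\gamma$ with $0<\gamma<1$. Let the errors be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(i)] $T\,P\big(|\epsilon_1|>\sqrt{h\log T}\big)\to0$.
\item[(ii)] $\A(a_T)$ holds.
\item[(iii)] $M_T/a_T\stackrel{d}{\to}V^*$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (i) holds if $E|\epsilon_1|^{2/\gamma}<\infty$. For $\gamma<1/2$ it does not follow from four moments, so Theorem~\ref{ThShort} would be false under (E1) alone.
\end{remark}

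\begin{proof}
Put $r=r_T=\sqrt{T^\gamma\log T}$. This is a constant multiple of $\sqrt T\,a_T$, and its inverse function is regularly varying with index $2/\gamma>2$.

Assume (i) and fix $p>2/\gamma$. Karamata's theorem gives
$$
T\,E|\epsilon_1|^j\one(|\epsilon_1|>r)=o(r^j),\quad j=0,1,2,\qquad
T\,E|\epsilon_1|^p\one(|\epsilon_1|\le r)=o(r^p).
$$
Let $\epsilon_t'=\epsilon_t\one(|\epsilon_t|\le r)$. With probability tending to one, $\epsilon_t'=\epsilon_t$ for all $t\le T$. Further $TE\epsilon_1'=o(r)$, and both the second moment and the variance of $\epsilon_1'$ equal $\sigma^2+o(r^2/T)$.

By Sakhanenko (1985), independent centred variables $\xi_i$ can be constructed together with independent centred normal variables $\xi_i^*$ of the same variances so that
$$
E\max_{t\le T}\Big|\sum_{i\le t}(\xi_i-\xi_i^*)\Big|^p\le C_p\sum_{i\le T}E|\xi_i|^p .
$$
For $\xi_i=\epsilon_i'-E\epsilon_i'$ the coupling error is therefore $o_P(r)$. Changing the variance of the normal variables to $\sigma^2$ costs $o_P(r^2/\sqrt T)$. Filling in a Brownian motion between integer times costs $O_P(\sqrt{\log T})$. Both are $o_P(r)$, so $\|U_T-\sigma B\|=o_P(a_T)$. By dominated convergence $E(\epsilon_1')^4=o(r^2)$. Kolmogorov's inequality then gives $\sup_s|Q_T(s)-\sigma^2s|=o_P(r/\sqrt T)$. This proves (ii). Theorem~\ref{ThShort} shows that (ii) implies (iii).

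Assume (iii). For $\kappa T\le n\le T$ write $N_n=N_n'+K(0)Y_{n-1}\epsilon_n$. Since $K^2$ is integrable and of bounded variation,
$$
E(N_n')^2\le\sigma^4T\sum_jK(j/h)^2=O(Th)=o(Tr^2).
$$
Fix a sign $\varsigma$ and let
$$
F_n=\Big\{|N_n'|\le r\sqrt T,\quad\varsigma K(0)Y_{n-1}\le-\sqrt T,\quad\sum_{t\le n}Y_{t-1}^2\le C_1T^2\Big\}.
$$
By the central limit theorem and Markov's inequality, we can choose $C_1$ and $\pi_1>0$ with $P(F_n)\ge\pi_1$ for all these $n$ and all large $T$. There is a constant $C_2$ such that, for every $c\ge1$, the events $F_n$ and $\varsigma\epsilon_n>C_2cr$ together imply $D_T(n/T)<-ca_T$.

Let $S=S_T(-ca_T)$. The event $F_n\cap\{S\ge n\}$ is independent of $\epsilon_n$ and has probability at least $\pi_1-P(S\le T)$. Summing the resulting lower bounds for $P(S=n)$, we get
$$
P(S\le T)\ge(1-\kappa)\,T\,\big(\pi_1-P(S\le T)\big)\,P(\varsigma\epsilon_1>C_2cr).
$$
By (iii), $P(S\le T)\to P(V^*>c)$. Adding the two signs, we obtain for large $c$
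$$
\limsup_{T\to\infty}T\,P(|\epsilon_1|>C_2cr_T)\le C\,P(V^*>c).
$$
By regular variation, $\limsup T\,P(|\epsilon_1|>r_T)\le Cc^{2/\gamma}P(V^*>c)$. The right side tends to zero as $c\to\infty$, because $V^*$ has all moments. This is (i).
\end{proof}

\subsection{The second-order limit law}
\label{SecSecond}

We now determine the error in the approximation $M_T\approx a_TV^*$. Let $s^*$ be the maximiser of $|V|$ on $[\kappa,1]$. Let $I_0(z)=\sum_{k\ge0}(z/2)^{2k}/(k!)^2$ be the modified Bessel function, and put
$$
J=K(0)^2+\sum_{u>0}\big(K(u)-K(u-)\big)^2 .
$$

\begin{theorem}\label{ThSecond}
Assume (V2), (V3), $\zeta_T\to\infty$ and $\A(a_T/\lambda_T)$. Let
$$
\Xi_T=\lambda_T\Big\{\Big(\frac{M_T}{a_TV^*}\Big)^2-1\Big\}+\frac32\log\lambda_T-\log\frac{J\,B(s^*)^2}{\sqrt\pi\,\|K\|_2^2}.
$$
Then for every $x\in\R$,
$$
P(\Xi_T\le x)\to\frac1{I_0(e^{-x/2})^2},\qquad T\to\infty .
$$
\end{theorem}

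\begin{remark}
The limit depends on none of $K$, $\kappa$ and $\vartheta$. The theorem implies
$$
\frac{M_T}{a_T}=V^*\Big(1-\frac{3\log\lambda_T}{4\lambda_T}+O_P(\lambda_T^{-1})\Big).
$$
The first-order approximation thus improves only logarithmically. This suggests using the second control limit of Corollary~\ref{CorChart} in practice.
\end{remark}

The proof needs the time which $|V|$ spends near its maximum. Put
$$
\Gamma(s)=1-\frac{|V(s)|}{V^*},\qquad H_y=\frac{y^2}{B(s^*)^2}\int_\kappa^1e^{-y\Gamma(s)}\,ds .
$$

\begin{lemma}\label{LemBessel}
For every $\theta>0$ we have $E\exp(-\theta H_y)\to I_0(\sqrt{8\theta})^{-2}$ as $y\to\infty$.
\end{lemma}

\begin{proof}
Let $R(t)$ and $R(-t)$, $t\ge0$, be independent three-dimensional Bessel processes started at $0$, and let $\calI=\int_\R e^{-R(t)}\,dt$. We first recall the Laplace transform of $\calI$. The function $\chi(z)=I_0(\sqrt{8\theta}\,e^{-z/2})$ satisfies $\chi''=2\theta e^{-z}\chi$ and $\chi(\infty)=1$. Hence $f(z)=z^{-1}\chi(z)\int_0^z\chi^{-2}$ is bounded, and
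$$
\tfrac12f''+z^{-1}f'=\theta e^{-z}f,\qquad f(0+)=1/\chi(0),\qquad f(\infty)=1 .
$$
So $f(R(t))\exp(-\theta\int_0^te^{-R})$ is a bounded martingale. Letting $t\to\infty$ and using both halves of $R$ gives $Ee^{-\theta\calI}=I_0(\sqrt{8\theta})^{-2}$. In particular $\calI<\infty$ a.s. It remains to show that $H_y\stackrel{d}{\to}\calI$.

By scaling, $\calI_y=y^2\int_\R e^{-yR(t)}\,dt$ has the law of $\calI$. For every $\delta>0$ the contribution of $|t|>\delta$ tends to zero a.s., since $\inf_{|t|>\delta}R(t)>0$. Let $\Psi$ be a probability density with respect to the law of $R$, and let $\Psi_\delta=E(\Psi\mid R(t),|t|\le\delta)$. For bounded Lipschitz $\psi$ it follows that
$$
E\,\Psi\psi(\calI_y)=E\,\Psi_\delta\psi(\calI_y)+o(1).
$$
By backward martingale convergence and Blumenthal's zero-one law, $\Psi_\delta\to1$ in $L^1$ as $\delta\to0$. Thus $\calI_y$ converges in distribution to $\calI$ under every absolutely continuous law of $R$. The same holds for the integral restricted to a neighbourhood of $0$.

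For a continuous function $w$ and a compact interval $I$ define
$$
F_y(w)=y^2\int_I\exp\big\{-y(\max\nolimits_Iw-w(t))\big\}\,dt .
$$
Let $w$ be a Brownian motion. Given the position of its maximum on $I$, the two parts of $\max_Iw-w$ seen from that position are independent Brownian meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process on the same interval (Imhof, 1984). Conditioning on the position, we conclude that $F_y(w)\stackrel{d}{\to}\calI$ whenever the law of $w$ is absolutely continuous with respect to that of a Brownian motion. By the proof of Lemma~\ref{LemMax}, this applies to $w=\pm V^\circ$ under $P(\cdot\mid A)$, for every event $A$ of positive probability.

We may also replace $y$ by the random index $y/V^*$. Indeed, $y^{-2}F_y$ is non-increasing in $y$. So on the event $c\le V^*<c(1+\delta)$,
$$
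(1+\delta)^{-2}F_{y/c}\le F_{y/V^*}\le(1+\delta)^2F_{y/(c(1+\delta))}.
$$
Split $A$ into countably many such events, let $y\to\infty$, and then let $\delta\to0$.

By Lemma~\ref{LemMax}, the probability space is, up to a null set, a countable disjoint union of events $A$ with the following property. There are a fixed sign and a fixed rational interval $I$ such that, on $A$, we have $I\subset(0,\phi(1))$, the point $\phi(s^*)$ is interior to $I$, and $\pm V^\circ>0$ on $I$. The complement of any neighbourhood of $s^*$ contributes $o(1)$ to $H_y$. Substituting $t=\phi(s)$ as in (\ref{TimeChange}) and using $V^*=g(s^*)|B(s^*)|$, we obtain on $A$
$$
H_y=(1+o(1))\,F_{y/V^*}(\pm V^\circ)+o(1)\qquad\text{a.s.}
$$
Hence $H_y\stackrel{d}{\to}\calI$ given each $A$, and therefore unconditionally.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThSecond}]
\emph{Step 1: reduction to a Gaussian boundary problem.}
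Under (V3) we have $\tau_\zeta=O(1/\lambda)$. Lemmas~\ref{LemApprox} and~\ref{LemDec} give
$$
\sqrt\zeta\,M_T=\widehat M+o_P(\lambda^{-1/2}),\qquad
\widehat M=\max_{s\in[\kappa,1]}\big(-\widehat V(s)G(\zeta s)\big).
$$
Here $\widehat M=O_P(\sqrt\lambda)$, and $\widehat M>0$ with probability tending to one. Replacing $B$ by $\widehat B$ changes $V^*$ by $O_P(\zeta^{-1/5})$. It changes $\log B(s^*)^2$ by $o_P(1)$, because this functional is a.s.\ continuous by Lemma~\ref{LemMax}. These replacements change $\Xi_T$ by $o_P(1)$.

We drop the hats from $\widehat B$ and $\widehat V$, so that $B$ and $G$ are now independent. Their joint law does not depend on $\zeta$. It suffices to find the limit of $P(\widehat M\le uV^*)$, where $u>0$ is defined for large $\zeta$ by
\begin{equation}\label{Level}
\frac{u^2}2=\lambda-\frac32\log\lambda+\log\frac{JB(s^*)^2}{\sqrt\pi}+x .
\end{equation}

Condition on a path of $B$ which is H\"older continuous of order $1/3$ and for which $s^*$ is unique and interior. Constants may depend on this path. Choose a closed interval $I$ around $s^*$ on which $\Gamma\le1/2$. Outside $I$ the function $\Gamma$ is bounded away from zero. As $u\sim\sqrt{2\lambda}$, (\ref{GMax}) shows that this region can be ignored. On $I$ the sign of $V$ is constant, and $G$ is symmetric. So the conditional probability equals, up to $o(1)$,
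\begin{equation}\label{Bdry}
P\Big(G(\zeta s)\le\frac u{1-\Gamma(s)}\ \text{ for all }s\in I\Big).
\end{equation}

\emph{Step 2: exceedances on unit intervals.}
Let $\varrho$ be the correlation function of $G$. Dominated convergence in (\ref{Incr}) gives $\varrho(t)=1-\frac12J|t|+o(|t|)$ as $t\to0$, with $J>0$. Since $K\in L^2$, we have $\varrho(t)\to0$ at infinity and $\varrho(t)<1$ for $t\ne0$. Hence $\bar\varrho=\sup_{t\ge1}\varrho(t)$ lies in $[0,1)$. Under these conditions Pickands' theorem (Leadbetter et al., 1983, Theorem~12.2.9) states that for fixed $t>0$,
\begin{equation}\label{Pickands}
P\Big(\max_{[0,t]}G>v\Big)\sim t\,\mu(v),\qquad\mu(v)=\tfrac12J\,v\,\varphi(v),\qquad v\to\infty .
\end{equation}
Note that $\mu(u)=\zeta^{-1+o(1)}$, and that $\mu(v+O(1/\lambda))\sim\mu(v)$ uniformly in $v\in[u,2u]$.

Let $i$ run over the integers with $[i,i+1]\subset\zeta I$, and put $u_i=u/(1-\Gamma(i/\zeta))\in[u,2u]$. On a unit interval the boundary in (\ref{Bdry}) varies by $O(u\zeta^{-1/3})$. The two incomplete unit intervals at the ends are negligible. By (\ref{Trunc}), the probability (\ref{Bdry}) therefore lies, up to $o(1)$, between the two values of $P(\bigcap_iE_i^c)$ obtained from
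$$
E_i=\Big\{\max_{[i,i+1]}G_L>u_i\pm C/\lambda\Big\}.
$$
Fix either sign. The following estimates hold uniformly in $i$ and $j$:
\begin{align*}
P(E_i)&=(1+o(1))\,\mu(u_i)+O(\zeta^{-2}),\\
P(E_i\cap E_{i+1})&=o(\mu(u_i))+O(\zeta^{-2}),\\
P(E_i\cap E_j)&\le\zeta^{-2/(1+\bar\varrho)+o(1)},\qquad|i-j|\ge2 .
\end{align*}
To prove them, return from $G_L$ to $G$ by (\ref{Trunc}). The first estimate is then (\ref{Pickands}) with $t=1$. The second follows from (\ref{Pickands}) with $t=1$ and $t=2$, by inclusion and exclusion. For the third, apply Borell's inequality at the level $2u-1$ to $G(t)+G(t')$ on $[i,i+1]\times[j,j+1]$. This field has variance at most $2(1+\bar\varrho)$ and a bounded expected supremum.

\emph{Step 3: Poisson approximation.}
The event $E_i$ is independent of the family $\{E_j:|i-j|>L+1\}$. Put $\Lambda=\sum_iP(E_i)$. Theorem~1 of Arratia et al.\ (1989) then states that
$$
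\Big|P\Big(\bigcap_iE_i^c\Big)-e^{-\Lambda}\Big|\le\min(1,\Lambda^{-1})\Big\{\sum_{|i-j|\le L+1}P(E_i)P(E_j)+\sum_{0<|i-j|\le L+1}P(E_i\cap E_j)\Big\}.
$$
The sums have $O(\zeta\lambda^4)$ terms. By Step~2 the expression in braces is $o(\Lambda)+o(1)$, so the right side tends to zero. Step~2 also gives
$$
\Lambda=(1+o(1))\,\zeta\int_I\mu\Big(\frac u{1-\Gamma(s)}\Big)ds+o(1).
$$
Now
$$
\frac{\mu(u/(1-\Gamma))}{\mu(u)}=\frac1{1-\Gamma}\exp\Big\{-\frac{u^2}2\big((1-\Gamma)^{-2}-1\big)\Big\},
$$
and $u^2=2\lambda+O(\log\lambda)$. Where $\Gamma\le\lambda^{-2/3}$, this ratio is $(1+o(1))e^{-2\lambda\Gamma}$ uniformly. On the rest of $I$ it is $O(\exp(-\lambda^{1/3}))$, and so is $e^{-2\lambda\Gamma}$ wherever $\Gamma>\lambda^{-2/3}$. By (\ref{Level}),
$$
\zeta\mu(u)\sim\frac{\lambda^2e^{-x}}{2B(s^*)^2}.
$$
It follows that $\Lambda=(1+o(1))\,e^{-x}H_{2\lambda}/8+o(1)$. We have shown that
$$
P(\widehat M\le uV^*\mid B)-\exp\big(-e^{-x}H_{2\lambda}/8\big)\to0\qquad\text{a.s.}
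$$
Take expectations and apply Lemma~\ref{LemBessel} with $\theta=e^{-x}/8$.
\end{proof}

\section{Limit theorems under alternatives}
\label{SecAlt}

\subsection{Local-to-unity alternatives}

Let $\rho=1+b/T$ with a constant $b$, and let $\calZ_b(s)=\int_0^se^{b(s-r)}\,dB(r)$ be the corresponding Ornstein-Uhlenbeck process. The conditions $\A(\delta_T)$ still refer to the errors.

\begin{theorem}\label{ThLocal}
In this model Lemma~\ref{LemApprox}, the convergence $D_T\Rightarrow\calD_{\vartheta,\zeta}$ of Theorem~\ref{ThBV}, Theorem~\ref{ThShort} and (\ref{Stop}) remain true under their respective assumptions on the errors, kernel and bandwidth, with $B$ replaced by $\calZ_b$ in the definitions of $X$, $g$ and $V$.
\end{theorem}

\begin{remark}
The limit stated in Theorem~3.1 of Steland (2007a), in the arXiv version, has a further term proportional to the local parameter. It comes from expanding $Y_{t-1}\epsilon_t$ in place of $Y_{t-1}\Delta Y_t$, and it is absent for $D_T$ as defined.
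\end{remark}

\begin{proof}
Let $\widetilde U_T(s)=T^{-1/2}Y_{\trunc{Ts}}$. Then
$$
\widetilde U_T(s)=U_T(s)+b\int_0^{s_T}\widetilde U_T(r)\,dr,\qquad
\calZ_b(s)=B(s)+b\int_0^s\calZ_b(r)\,dr .
$$
Recall that $T^{-1/2}=o(\delta_T)$. Gronwall's lemma gives $\|\widetilde U_T-\eta\calZ_b\|=o_P(\delta_T)$. Also $\Delta Y_t-\epsilon_t=O_P(T^{-1/2})$ uniformly in $t\le T$, so that
$$
T^{-1}\sum_{t\le T}|(\Delta Y_t)^2-\epsilon_t^2|=O_P(T^{-1/2})=o_P(\delta_T).
$$
Identity (\ref{Exact}) holds for any series, if $U_T$ and $Q_T$ are formed from the $\Delta Y_t$. The proof of Lemma~\ref{LemApprox} therefore applies with $\calZ_b$ in place of $B$. The remaining assertions follow from that lemma and from statements about functionals of the Brownian path which hold in probability or almost surely. These carry over, because the law of $\calZ_b$ on $[0,1]$ is equivalent to Wiener measure.
\end{proof}

\subsection{A change to stationarity}

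The chart was designed for the following alternative. Let $q=\trunc{Ts_0}$ with $s_0\in(\kappa,1)$, fix $\rho\in(-1,1)$, and suppose that
$$
Y_t=Y_{t-1}+\epsilon_t\quad(t<q),\qquad Y_t=\rho Y_{t-1}+\epsilon_t\quad(t\ge q).
$$

\begin{theorem}\label{ThChange}
In the change-point model the following holds.
\begin{itemize}
\item[(i)] Assume (V2), $K(0)>0$, $\zeta_T\to\infty$ and $\A(a_T)$. Then $P(S_T(c_T)\le q)\to1$ for all control limits $c_T\to0$, and in particular for those of Corollary~\ref{CorChart}.
\item[(ii)] Assume (V1), $\zeta_T\to\zeta\in(0,\infty)$ and $\A(1)$. Then
$$
\lim_{c\to-\infty}\limsup_{T\to\infty}P(S_T(c)\le T)=0 .
$$
\end{itemize}
\end{theorem}

\begin{remark}
By (i), with probability tending to one a chart with a short bandwidth signals exactly at the change, unless it has raised a false alarm before. Now let $\zeta$ be finite, $K\ge0$ and $K(0)>0$. Small paths of $B$ show that $\calD_{\vartheta,\zeta}(1)$ is unbounded below, so the control limit tends to $-\infty$ as the level tends to zero. By (ii), the chart is then inconsistent at all sufficiently small levels.
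\end{remark}

\begin{proof}
Let $D_T^0$ be the process formed from the same errors without a change. Then
$$
D_T(q/T)=D_T^0(q/T)-(1-\rho)K(0)\frac{qY_{q-1}^2}{\sum_{t\le q}Y_{t-1}^2}.
$$
In case (i) the first term is $o_P(1)$ by Theorem~\ref{ThShort}. Hence $D_T(q/T)$ converges in distribution to $-(1-\rho)K(0)g(s_0)B(s_0)^2$, which is a.s.\ negative. This proves (i).

For $t\ge q$ we have $Y_t=\rho^{t-q+1}Y_{q-1}+\sum_{j=q}^t\rho^{t-j}\epsilon_j$. Young's convolution inequality gives
$$
\sum_{t=q}^TY_t^2\le C\Big(Y_{q-1}^2+\sum_{t\le T}\epsilon_t^2\Big)=O_P(T).
$$
So $\max_{t\le T}Y_t^2$ and $\sum_{t\le T}(\Delta Y_t)^2$ are $O_P(T)$. In case (ii), (\ref{Op}) shows that the numerator of (\ref{Exact}), formed from the $\Delta Y_t$, is uniformly $O_P(1)$. The denominator is at least its value at $s=\kappa$, which converges in distribution to $\eta^2\int_0^\kappa B^2>0$. Thus $\|D_T\|_\kappa=O_P(1)$, and (ii) follows.
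\end{proof}

\end{document}
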